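\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{Tracing the Straight Segments of the Information Bottleneck Curve with Finitely Many Latent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lagrangian of the information bottleneck (IB) cannot resolve a straight segment of the IB curve, because all points of the segment share one multiplier. The neural mapping approach appears to inherit this defect. However, it trains on a Monte Carlo loss with $m$ latent samples, and this paper shows that the sampling removes the defect. For every source with finitely many labels and every $m\ge2$, the optimal point of this loss in the information plane is unique and continuous in the multiplier $\beta$. As $m$ grows, these points trace the whole increasing part of the IB curve, and at each relevance they select an optimal representation of least $\chi^2$-information. With deterministic labels, the selected representations are lists of candidate classes. We find, for every $m$ and every class distribution, the exact multiplier at which learning starts, and show that it starts by ruling out a rarest class. Balanced classes are then eliminated one at a time, along an explicit staircase whose plateaus have width of order $1/m$ and whose transitions have width of order $1/m^2$.
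\end{abstract}
\begin{IEEEkeywords}
Information bottleneck, mapping approach, Monte Carlo objective, phase transition.
\end{IEEEkeywords}

\section{Introduction}

The information bottleneck (IB) of Tishby, Pereira and Bialek \cite{tishby} asks how far an observation $X$ can be compressed while a prescribed amount of information about a target $Y$ is kept. Its trade-off curve is usually computed by minimizing a Lagrangian for many values of a multiplier $\beta$. Chen et al.\ \cite{chen}, building on Rose's mapping approach \cite{rose} and on neural rate-distortion estimation \cite{lei}, wrote this Lagrangian as a functional of a single map from latent noise to label distributions. Their neural MA-IB algorithm trains the map with $m$ fresh latent samples per step.

Lagrangian methods have a known weakness: as $\beta$ varies, their solution jumps over every straight segment of the curve. Kolchinsky et al.\ \cite{caveats} pointed out that, when $Y$ is a function of $X$, the whole increasing part of the curve is such a segment. Segments also occur with noisy labels \cite{benger}. The established remedy is to change the objective, by squaring the rate \cite{caveats} or by applying another strictly convex function to it \cite{convexib}. The modified objectives depend on a representation only through two mutual informations, so they do not distinguish between the many representations that can attain one point. In \cite{chen}, the MNIST estimates gather at the corner of the curve, and this is attributed to the same weakness.

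In this paper, we ask whether the loss that the algorithm actually minimizes, with $m$ finite, skips the segments too, and if not, through which representations it crosses them.

We prove that it never jumps, even for $m=2$. At each relevance, the reported rate exceeds the IB curve by $\chi^2_*/(2m)+o(1/m)$, where $\chi^2_*$ is the least $\chi^2$-information of an optimal representation, and the minimizers approach representations that attain $\chi^2_*$. For deterministic labels we describe the crossing explicitly. It begins at a multiplier that depends only on $m$ and the smallest class probability. With $K$ balanced classes and large $m$, it passes through candidate lists of sizes $K,K-1,\dots,1$.

Losses of the same form appear in importance weighted autoencoders \cite{burda} and in PAC$^m$-Bayes learning \cite{pacm}. Their bias at a fixed sampling distribution was expanded in \cite{nowozin,domke}, and Domke and Sheldon \cite{domke} noted that its leading term is a $\chi^2$-divergence. Here we determine what this bias does to the minimizers of the IB problem. We borrow an integral representation of the logarithm (see \cite{merhav}) and the idea of selecting minimizers by successive terms of an expansion \cite{anzellotti}. For balanced classes, the limiting optimization turns out to be the comparison of entropy and index of coincidence solved by Harremo\"es and Tops{\o}e \cite{ht}. To our knowledge, the four theorems below are new.

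Section II fixes the model. Section III proves continuity for finite $m$, and Section IV identifies the selected representations. Section V treats deterministic labels, and Section VI concludes.

\section{Preliminaries}

Let $X$ take values in a standard Borel space and let $Y\in\{1,\dots,K\}$ have law $p$, with all $p_y>0$ and $I(X;Y)>0$. Logarithms are natural and $H=H(Y)$. The IB problem is
\begin{equation}
R(I)=\min_{Y\leftrightarrow X\leftrightarrow T}\{I(X;T): I(Y;T)\ge I\}.
\label{IB}
\end{equation}
We call $I(X;T)$ the rate and $I(Y;T)$ the relevance.

The network of \cite{chen} sends a latent variable $Z$ to a point $r(\cdot|Z)$ of the probability simplex $\Delta$. Only the law $Q$ of this point matters. The laws on $\Delta$ form a compact set under weak convergence. Put
\[
d(x,r)=-\sum_y p(y|x)\log r_y,\qquad w(x,r)=e^{-\beta d(x,r)} .
\]
For fixed $x$, both $w$ and $wd$ (taken as $0$ where $d=\infty$) are continuous in $(\beta,r)\in(0,\infty)\times\Delta$. The MA-IB functional is
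\[
L(Q,\beta)=-E\log A(X),\qquad A(x)=\int w(x,r)\,Q(dr).
\]

We recall its relation to \eqref{IB}. The Gibbs principle states that $-\log\int e^{-f}d\nu\le D(\pi\|\nu)+\int f\,d\pi$ for $f\ge0$ and probability measures $\nu,\pi$. When the left side is finite, equality holds exactly for $d\pi\propto e^{-f}d\nu$. Let $T$ be any representation, and let $Q$ be the law of its posterior $P_{Y|T}$. Taking $\nu=P_T$ and $\pi=P_{T|X=x}$ gives
\begin{equation}
L(Q,\beta)\le I(X;T)+\beta H(Y|T)\quad\text{for all }\beta>0.
\label{gibbs}
\end{equation}
Conversely, if $L(Q,\beta)<\infty$, set $W=w/A$. The encoder $P_{T|X=x}(dr)=W(x,r)Q(dr)$ satisfies
\begin{multline*}
L(Q,\beta)=I(X;T)+\beta H(Y|T)\\+D(P_T\|Q)+\beta E\,D(P_{Y|T}\|T).
\end{multline*}
Thus, as in \cite[Theorem 1]{chen},
\[
G(\beta):=\min_Q L(Q,\beta)=\min_T\{I(X;T)+\beta H(Y|T)\}.
\]

Let $\M(\beta)$ be the set of minimizing laws. The encoder of $Q\in\M(\beta)$ is optimal, with $P_T=Q$ and $P_{Y|T}=T$. By the equality case of \eqref{gibbs}, every optimal $T$ has $P_{Y|T}$ as a sufficient statistic for $X$, and this statistic is produced by such an encoder. We therefore identify $\M(\beta)$ with the optimal representations. For its members we write $I(Q)=I(Y;T)$ and
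\[
\chi^2(Q)=\chi^2(P_{XT}\|P_XP_T)=E\!\int (W(X,r)-1)^2Q(dr).
\]
The latter is the $\chi^2$-information between $X$ and $T$.

Algorithm 1 of \cite{chen} redraws its samples at each step. It is therefore stochastic gradient descent on
\begin{equation}
L_m(Q,\beta)=-E\log\Big(\frac1m\sum_{j=1}^m w(X,U_j)\Big),
\label{Lm}
\end{equation}
where $U_1,\dots,U_m$ are i.i.d.\ with law $Q$ and independent of $X$.\footnote{The number of inputs in a batch does not affect the expected loss. If $p(\cdot|x)$ is estimated from $l$ labels, our results apply to the source $X'=(X,Y_1,\dots,Y_l)$ whose target is a uniformly chosen $Y_i$. For deterministic labels this changes nothing.} Jensen's inequality gives $L_m\ge L\ge0$. For fixed $x$, the integrand in \eqref{Lm} is continuous with values in $[0,\infty]$. By Fatou's lemma, $L_m$, and likewise $L$, is lower semicontinuous in $(Q,\beta)$, so minimizers exist. We put $G_m(\beta)=\min_Q L_m(Q,\beta)$ and note that $G_m(\beta)\le L_m(\delta_p,\beta)=\beta H$.

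When $L_m(Q,\beta)<\infty$, a point of the information plane is read off from the weights $\pi_j=w(X,U_j)/\sum_iw(X,U_i)$:
\begin{equation}
\begin{aligned}
\hat R&=E\sum_j\pi_j\log(m\pi_j),\\
\hat I&=H-E\sum_j\pi_j\,d(X,U_j).
\end{aligned}
\label{report}
\end{equation}
We call $(\hat R,\hat I)$ the point \emph{reported} by $(Q,\beta)$. The Gibbs principle gives
\begin{equation}
L_m(Q,\beta')\le\hat R+\beta'(H-\hat I)\quad\text{for all }\beta'>0,
\label{tangent}
\end{equation}
with equality at $\beta'=\beta$. The reported point is achievable. Indeed, draw $J$ from $\pi$ and let $T=U_J$. Then $I(X;T)\le I(X;J|U_1,\dots,U_m)\le\hat R$ and $I(Y;T)\ge\hat I$.

Finally, $G_m(\beta)$ is also the infimum of the loss over ReLU networks with Gaussian input and softmax output. To see this, let $Q^\epsilon$ be the image of $Q$ under $r\mapsto r^\epsilon=(1-\epsilon)r+\epsilon\mathbf 1/K$. Since
\begin{equation}
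w(x,r^\epsilon)\ge\max\{(1-\epsilon)^\beta w(x,r),\,(\epsilon/K)^\beta\},
\label{smooth}
\end{equation}
passing to $Q^\epsilon$ costs at most $-\beta\log(1-\epsilon)$. The law $Q^\epsilon$ is a weak limit of laws whose logits are uniformly bounded piecewise linear functions of one Gaussian coordinate, and $L_m$ converges along such a sequence.

\section{Continuity of the Finite-Sample Curve}

This section shows that two latent samples already suffice to remove all jumps. The reason is that $L$ sees only the mean of $w(x,U_1)$, whereas $L_m$ is strictly convex in its whole distribution.

\begin{theorem}[Absence of Jumps]\label{t1}
Fix $m\ge2$.
\begin{enumerate}
\item[(a)] The loss $L_m(\cdot,\beta)$ is convex, and all its minimizers report the same point $(R_m(\beta),I_m(\beta))$.
\item[(b)] The functions $R_m$ and $I_m$ are continuous and nondecreasing. Moreover, if $\beta_i\to\beta>0$ and $L_m(Q_i,\beta_i)-G_m(\beta_i)\to0$, then the points reported by $(Q_i,\beta_i)$ converge to $(R_m(\beta),I_m(\beta))$.
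\item[(c)] The function $I_m$ vanishes for $\beta\le1$ and takes every value in $[0,\bar I_m)$, where
\[
\bar I_m=H-\inf_Q E\min_{j\le m}d(X,U_j).
\]
As $m\to\infty$, $\bar I_m\to I(X;Y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0\le s\le1$ we have $-\log s=\int_0^\infty(e^{-ts}-e^{-t})\,dt/t$, with a nonnegative integrand. Setting $\phi_Q(x,t)=\int e^{-tw(x,r)/m}Q(dr)$, we obtain
\begin{equation}
L_m(Q,\beta)=E\int_0^\infty\big(\phi_Q(X,t)^m-e^{-t}\big)\frac{dt}t.
\label{frullani}
\end{equation}
Here $\phi_Q$ is linear in $Q$, and $u\mapsto u^m$ is strictly convex on $[0,1]$. Hence $L_m$ is convex, and two minimizers have the same $\phi_Q(x,t)$ for almost all $(x,t)$. By continuity in $t$ and uniqueness of Laplace transforms, they give $w(x,U_1)$ the same law for almost every $x$. Since $d=-\beta^{-1}\log w$, these laws determine \eqref{report}. This proves (a).

By \eqref{tangent},
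\begin{equation}
G_m(\beta')\le R_m(\beta)+\beta'(H-I_m(\beta)),
\label{support}
\end{equation}
with equality at $\beta'=\beta$. So $G_m$ is concave, and thus continuous on $(0,\infty)$. Using \eqref{support} in both directions gives
\begin{multline*}
\beta\,[I_m(\beta')-I_m(\beta)]\le R_m(\beta')-R_m(\beta)\\
\le\beta'[I_m(\beta')-I_m(\beta)],
\end{multline*}
which proves monotonicity.

Take $(Q_i,\beta_i)$ as in (b), and pass to any subsequence with $Q_i\to Q$. By lower semicontinuity, $Q$ minimizes $L_m(\cdot,\beta)$. For fixed $x$, the function $\sum_j\pi_j\log(m\pi_j)$ lies in $[0,\log m]$ and is continuous in $(\beta,U_1,\dots,U_m)$ wherever $\sum_jw(x,U_j)>0$. This condition holds almost surely under $Q$, because the loss is finite. The reported rates therefore converge to $R_m(\beta)$. The equality case of \eqref{tangent} then gives convergence of the reported relevances. This proves (b).

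For $\beta\le1$, data processing gives $G(\beta)=\beta H$. So $\delta_p$ minimizes $L_m$, and it reports $(0,0)$. For any $\beta$, \eqref{report} gives $I_m(\beta)\le\bar I_m$. Keeping only the largest term in \eqref{Lm} gives
\[
\beta(H-I_m(\beta))\le G_m(\beta)\le\beta(H-\bar I_m)+\log m.
\]
Thus $I_m(\beta)\to\bar I_m$ as $\beta\to\infty$, and the intermediate value theorem applies.

Lastly, $\min_rd(x,r)=H(Y|X=x)$, so $\bar I_m\le I(X;Y)$. If $Q$ is uniform on $\Delta$, then $d(X,U_1)$ is integrable and $\min_{j\le m}d(x,U_j)$ decreases almost surely to $H(Y|X=x)$. Dominated convergence completes the proof.
\end{proof}

\begin{remark}
By \eqref{support} and (b), $G_m$ is continuously differentiable, with $G_m'=H-I_m$. So \eqref{report} yields the same curve as the Legendre transform of the optimal loss. The exact value $G$, in contrast, has a kink at the slope of every straight segment of $R(I)$.
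\end{remark}

\section{Selection Among Optimal Representations}

This section determines how far the finite-sample curve lies from the IB curve, and which representations it uses.

\subsection{The Selection Rule}

Let $\chi^2_*(I)$ be the infimum of the $\chi^2$-information over all solutions of \eqref{IB}. From now on, $Q_m$ denotes any minimizer of $L_m(\cdot,\beta_m)$.

\begin{theorem}[Least $\chi^2$-Information]\label{t2}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0<I<I(X;Y)$. For large $m$, choose $\beta_m$ with $I_m(\beta_m)=I$, as Theorem \ref{t1} permits. Then $\chi^2_*(I)<\infty$ and
\[
R_m(\beta_m)=R(I)+\frac{\chi^2_*(I)}{2m}+o(1/m).
\]
Every limit point of $(Q_m)$ solves \eqref{IB} and attains $\chi^2_*(I)$.
\item[(b)] Let $\beta_m\to\beta_0>0$ and $m(\beta_m-\beta_0)\to c$. If $c$ is finite, every limit point of $(Q_m)$ minimizes
\[
\tfrac12\chi^2(Q)-c\,I(Q)
\]
over $\M(\beta_0)$. If $c=+\infty$ (respectively, $-\infty$), every limit point maximizes (respectively, minimizes) $I(Q)$ over $\M(\beta_0)$.
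\end{enumerate}
\end{theorem}

Thus a segment of slope $\beta_0$ is crossed within a window $\beta=\beta_0+O(1/m)$. No positivity or smoothness of $p(y|x)$ is assumed.

\subsection{Asymptotic Analysis}

The proof combines an upper bound, obtained by smoothing an optimal law, with a lower bound along the minimizers. Both rest on the following uniform, truncated version of the expansion in \cite{nowozin}.

\begin{lemma}\label{l1}
Let $\bar V$ be the average of $m\ge2$ i.i.d.\ variables in $[0,B]$ with mean $1$, variance $\sigma^2$ and third central moment $\mu_3$. Put
\[
\gamma_m=\frac{\sigma^2}{2m}+\frac1{m^2}\Big(\frac34\sigma^4-\frac13\mu_3\Big).
\]
Then, with a constant depending only on $B$,
\[
-E\log\bar V\ge-E\log\max(\bar V,m^{-B})=\gamma_m+O(m^{-3}).
\]
\end{lemma}

\begin{proof}
Let $\xi=\bar V-1$. On $\{\xi\ge-1/2\}$ the truncation is inactive, and $-\log(1+\xi)$ differs from its Taylor polynomial of degree five by $O(\xi^6)$. By Hoeffding's inequality the complement has probability at most $e^{-m/(2B^2)}$. On it, the truncated logarithm and the polynomial are both $O(B\log m)$. It remains to insert $E\xi=0$, $E\xi^2=\sigma^2/m$, $E\xi^3=\mu_3/m^2$, $E\xi^4=3\sigma^4/m^2+O(m^{-3})$ and $E\xi^5,E\xi^6=O(m^{-3})$.
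\end{proof}

Let $\Gamma_m(Q,\beta)$ be the quantity $\gamma_m$ of the variable $W(x,U_1)$, averaged over $x\sim P_X$.

\begin{lemma}\label{l2}
Let $\beta_m\to\beta_0>0$, possibly along a subsequence.
\begin{enumerate}
\item[(a)] If $Q'\in\M(\beta_0)$, then $\chi^2(Q')<\infty$ and
\begin{equation}
G_m(\beta_m)\le (L+\Gamma_m)(Q',\beta_m)+O(m^{-3}).
\label{up2}
\end{equation}
Consequently,
\begin{multline}
G_m(\beta_m)\le G(\beta_0)+(\beta_m-\beta_0)(H-I(Q'))\\
+\frac{\chi^2(Q')}{2m}+o(1/m).
\label{up}
\end{multline}
\item[(b)] If $Q_m\to Q$, then $Q\in\M(\beta_0)$, $I_m(\beta_m)\to I(Q)$, and
\begin{multline}
R_m(\beta_m)+\beta_0(H-I_m(\beta_m))\\
\ge G(\beta_0)+\frac{\chi^2(Q)}{2m}-o(1/m).
\label{low}
\end{multline}
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonempty set $S$ of labels, let $\kappa_S=\int(\min_{y\in S}r_y)^{\beta_0+1}Q'(dr)$. If $S$ is the support of $p(\cdot|x)$, then $A(x)\ge\kappa_S$ for all $\beta\le\beta_0+1$. Also, $\kappa_S=0$ forces $A(x)=0$, which happens only on a null set. There are finitely many sets $S$, so $W$ is bounded by a constant $B$, uniformly in these $\beta$ and almost all $x$. In particular $\chi^2(Q')<\infty$.

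Take $\epsilon=m^{-3}$, and enlarge $B$ so that $(\epsilon/K)^{\beta_0+1}\ge m^{-B}$ for all $m\ge2$. By \eqref{smooth} and $A\le1$,
\[
\frac1m\sum_jw(x,U_j^\epsilon)\ge(1-\epsilon)^{\beta_m}A(x)\max(\bar W,m^{-B}),
\]
where $\bar W$ is the average of the $W(x,U_j)$. Lemma \ref{l1} gives \eqref{up2}. Bounded convergence gives $2m\Gamma_m(Q',\beta_m)\to\chi^2(Q')$, and \eqref{up} follows from \eqref{gibbs}.

For (b), lower semicontinuity and \eqref{up} give
\[
L(Q,\beta_0)\le\varliminf G_m(\beta_m)\le\varlimsup G_m(\beta_m)\le G(\beta_0).
\]
So $Q\in\M(\beta_0)$ and $G_m(\beta_m)\to G(\beta_0)$. Let $A$, $W$ and $T$ now refer to $(Q,\beta_0)$, and fix $x$ with $A(x)>0$. By Chebyshev's inequality, the sample averages of $w$ and $wd$ under $(Q_m,\beta_m)$ converge in probability to $A(x)$ and $\int wd\,dQ$. Hence $\sum_j\pi_jd(x,U_j)$ and $\sum_j\pi_j\log(m\pi_j)$ converge in probability to $\int Wd\,dQ$ and $\int W\log W\,dQ$. Both are nonnegative, so Fatou's lemma yields
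\begin{align*}
\varliminf\,(H-I_m(\beta_m))&\ge H(Y|T),\\
\varliminf R_m(\beta_m)&\ge I(X;T).
\end{align*}
The weighted sum $G_m(\beta_m)$ of these two sequences tends to $I(X;T)+\beta_0H(Y|T)$. Hence each converges to its lower bound.

For the same $x$, the normalized weights of $(Q_m,\beta_0)$ are eventually bounded by $2/A(x)$, and their variances tend to $\int(W-1)^2dQ$. The contribution of each $x$ to $L_m-L$ is nonnegative. Lemma \ref{l1} and Fatou's lemma therefore give
\[
\varliminf 2m\,[L_m(Q_m,\beta_0)-L(Q_m,\beta_0)]\ge\chi^2(Q).
\]
Together with \eqref{tangent} and $L(Q_m,\beta_0)\ge G(\beta_0)$, this is \eqref{low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For (b), pass to a subsequence with $Q_m\to Q$, and let $s_m=m(\beta_m-\beta_0)$. Subtracting \eqref{low} from \eqref{up} gives, for every $Q'\in\M(\beta_0)$,
\[
\tfrac12\chi^2(Q)-s_mI_m(\beta_m)\le\tfrac12\chi^2(Q')-s_mI(Q')+o(1).
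\]
Now let $m\to\infty$, after dividing by $|s_m|$ if $c$ is infinite.

For (a), we first bound $\beta_m$. It exceeds $1$ because $I>0$. Choose $I'\in(I,I(X;Y))$. Reported points are achievable, so Theorem \ref{t1}(c) gives $R(I')<\infty$. For $b>R(I')/(I'-I)$, \eqref{up} gives
\begin{align*}
\varlimsup b(H-I_m(b))&\le G(b)\le R(I')+b(H-I')\\&<b(H-I).
\end{align*}
Thus $I_m(b)>I$, and hence $\beta_m<b$, for large $m$.

Take any subsequence with $\beta_m\to\beta_0$ and $Q_m\to Q$. By Lemma \ref{l2}, $Q\in\M(\beta_0)$ and $I(Q)=I$. So $Q$ solves \eqref{IB}, and $G(\beta_0)=R(I)+\beta_0(H-I)$. Every solution of \eqref{IB} is then some $Q'\in\M(\beta_0)$ with $I(Q')=I$. For such $Q'$, \eqref{low} and \eqref{up} read
\[
\chi^2(Q)-o(1)\le2m[R_m(\beta_m)-R(I)]\le\chi^2(Q')+o(1).
\]
Varying $Q'$ shows that $\chi^2(Q)=\chi^2_*(I)$. Taking $Q'=Q$ gives the expansion.
\end{proof}

\section{Deterministic Labels and Discussions}

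This section assumes that $Y$ is a function of $X$, as in the MNIST experiment of \cite{chen}. Then $w(X,r)=r_Y^\beta$, and $R(I)=I$ on $[0,H]$. The solution of the exact Lagrangian jumps from $(0,0)$ to $(H,H)$ at $\beta=1$.

\subsection{The Exact Onset of Learning}

The multiplier at which the exact Lagrangian leaves the trivial solution is studied in \cite{wu}. Here it equals $1$. Its counterpart for the sampled loss has a closed form for every $m$.

\begin{theorem}[Learning Threshold]\label{t3}
Let $m\ge2$ and $\alpha=\min_yp_y$. Then $I_m(\beta)>0$ if and only if
\[
\beta>\beta_m^*:=\frac{\log\Big(1+m\big[(1-\frac1m)^{-\alpha/(1-\alpha)}-1\big]\Big)}{-\log(1-\alpha)}.
\]
Let $N$ be any neighborhood of $\{P_{Y|Y\ne y}:p_y=\alpha\}$. For $\beta$ slightly above $\beta_m^*$, every law with smaller loss than $\delta_p$ gives positive mass to $N$.
\end{theorem}

In words, the first useful output of the network excludes a rarest class and says nothing else. The proof reduces the claim to an inequality on the simplex, and then shows that the extremal vectors are conditional laws $P_{Y|Y\in S}$.

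\begin{proof}
Define
\[
h(v)=\log\Big(1+\frac{v^\beta-1}m\Big),\quad
\Phi(r)=\sum_yp_y\,h(r_y/p_y).
\]
Insert $u^m\ge muu_0^{m-1}-(m-1)u_0^m$ into \eqref{frullani}, with $u=\phi_Q$ and $u_0=\phi_{\delta_p}$. The term $uu_0^{m-1}$ corresponds to one sample from $Q$ and $m-1$ samples equal to $p$, whose loss is $\beta H-\int\Phi\,dQ$. Hence
\begin{equation}
L_m(Q,\beta)\ge\beta H-m\int\Phi\,dQ.
\label{first}
\end{equation}
Conversely, if $\Phi$ is positive somewhere, it is positive at an interior point $r$. Then $L_m((1-t)\delta_p+t\delta_r,\beta)$ is a polynomial in $t$ with derivative $-m\Phi(r)<0$ at $0$. So $\delta_p$ is a minimizer exactly when $\Phi\le0$, and in that case $I_m=0$. Otherwise $G_m<\beta H$, and so $\beta I_m>R_m\ge0$.

Let $b=1/(1-\alpha)\in(1,2]$. If $p_y=\alpha$, then
\[
\Phi(P_{Y|Y\ne y})=\alpha h(0)+(1-\alpha)h(b).
\]
This expression increases strictly with $\beta$ and vanishes at $\beta_m^*$. Thus $I_m>0$ above $\beta_m^*$. Since $I_m$ is monotone, it remains to show that $\Phi\le0$ at $\beta=\beta_m^*$. We fix this value of $\beta$.

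First, $1<\beta<q:=m/(m-1)$. For exponents at most $1$, $h$ is strictly concave, which makes the last display negative. The upper bound follows from Bernoulli's inequalities:
\[
b^{\beta}=1+m(q^{b-1}-1)\le1+q(b-1)<b^q.
\]

Write $h'=\beta/u$ with $u(v)=(m-1)v^{1-\beta}+v$, so that $h''=-\beta u'/u^2$. The function $u'$ is strictly increasing and strictly concave. It vanishes at $v_0=[(m-1)(\beta-1)]^{1/\beta}<1$. Hence $h$ is strictly concave on $[v_0,\infty)$, and $h'$ takes each value at most twice on $(0,\infty)$. If $0<v_-<v_+$ and $h'(v_-)=h'(v_+)$, then
\[
0=\int_{v_-}^{v_+}u'>\frac{v_+-v_-}2\,\big(u'(v_-)+u'(v_+)\big),
\]
and therefore
\begin{equation}
h''(v_-)>-h''(v_+)>0.
\label{curv}
\end{equation}

Put $g(v)=h(v)+h(0)(v-1)$. Then $\Phi(r)=\sum_yp_yg(r_y/p_y)$ and $g(0)=g(1)=g(b)=0$. By strict concavity, $g\ge0$ on $[1,b]$ and $g<0$ on $(b,\infty)$. We claim that
\begin{equation}
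g(v-t)+g(v+t)<2g(v)\quad(v\ge1,\ 0<t<v).
\label{mid}
\end{equation}
By \eqref{curv}, the left side has no local maximum at any $t\in(0,v)$. So it suffices to check that $g(2v)\le2g(v)$. For $v\le b$ this holds because $g(2v)\le0\le g(v)$. For $v>b$, concavity and $g(v)<0$ give $g(2v)\le\frac{2v-b}{v-b}\,g(v)\le2g(v)$.

Now let $r$ maximize $\Phi$, let $S$ be its support, and let $v=1/p(S)\ge1$. Stationarity makes $h'(r_y/p_y)$ constant on $S$. Suppose that $r_y/p_y$ takes two values $v_-<v_+$ there, on sets of $p$-measure $q_-$ and $q_+$. Then $q_-(v-v_-)=q_+(v_+-v)$. Moving mass between the two sets gives the second-order condition
\[
h''(v_-)/q_-+h''(v_+)/q_+\le0.
\]
By \eqref{curv}, $q_->q_+$, so $t:=v-v_-<v_+-v$. Concavity on $[v,\infty)$ and \eqref{mid} give
\[
\frac{g(v_+)-g(v)}{v_+-v}\le\frac{g(v+t)-g(v)}t<\frac{g(v)-g(v_-)}t.
\]
Replacing both values by $v$ thus increases $\Phi$, a contradiction. Hence $r=P_{Y|Y\in S}$ and $\Phi(r)=p(S)g(v)$, where $v=1$ or $v\ge b$. It follows that $\max\Phi=0$, and that the maximum is attained only at $p$ and at the vectors $P_{Y|Y\ne y}$ with $p_y=\alpha$.

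Finally, let $\beta\downarrow\beta_m^*$. Then $\Phi$ converges uniformly. Since $v_0$ stays bounded away from $1$, Jensen's inequality gives $\Phi\le0$ on a fixed neighborhood of $p$. So $\{\Phi>0\}\subset N$ eventually, and \eqref{first} proves the last assertion.
\end{proof}

\subsection{The Staircase of Candidate Lists}

We now follow the solution across the whole segment. Define $a_k=K/k$ and
\[
c_k=\frac{a_k-a_{k+1}}{2\log(a_k/a_{k+1})},\qquad1\le k<K,
\]
with $c_0=\infty$ and $c_K=0$. Since $2c_k$ is the logarithmic mean of $a_{k+1}$ and $a_k$, the sequence $(c_k)$ is strictly decreasing. A \emph{$k$-list} is a point of $\Delta$ that is uniform on $k$ labels.

\begin{theorem}[Learning by Elimination]\label{t4}
\leavevmode
\begin{enumerate}
\item[(a)] For any $p$ and $0<I<H$, each limit law in Theorem \ref{t2}(a) is carried by finitely many vectors with pairwise different supports. The representation is thus determined by the set of labels that it leaves possible.
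\item[(b)] Let $p$ be uniform and $m(\beta_m-1)\to c\in(c_k,c_{k-1})$, where $1\le k\le K$. Then every limit point of $(Q_m)$ is carried by $k$-lists, and $I_m(\beta_m)\to\log(K/k)$.
\item[(c)] Let $p$ be uniform, $1\le k<K$, $\tau\in\mathbb R$ and $\beta_m=1+c_k/m+\tau/m^2$. Then
\[
I_m(\beta_m)\to(1-t)\log\frac K{k+1}+t\log\frac Kk,
\]
where, with $\eta=a_k-a_{k+1}$, $t$ is the point of $[0,1]$ nearest to
\begin{equation}
\frac{12\tau/c_k+12-20a_{k+1}-\eta}{18\eta}.
\label{ramp}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $L(Q,1)=-\sum_yp_y\log\int r_y\,dQ$, the set $\M(1)$ consists of all laws with mean $p$. Its members of relevance $I$ are the solutions of \eqref{IB}. On $\M(1)$ we have $W=r_Y/p_Y$, so $\frac12\chi^2(Q)-cI(Q)=\int\psi_c\,dQ$, where
\[
\psi_c(r)=\frac12\Big(\sum_y\frac{r_y^2}{p_y}-1\Big)-c\sum_yr_y\log\frac{r_y}{p_y}.
\]

We claim that, for $c>0$ and any affine function $\lambda$, distinct minimizers of $\psi_c-\lambda$ on $\Delta$ have distinct supports. Suppose that $r$ and $r+e$ are minimizers with common support $S$, and that $e\ne0$. The segment between them extends in both directions within $\Delta$. The function $f(t)=(\psi_c-\lambda)(r+te)$ has
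\[
f''(t)=\sum_{y\in S}e_y^2\Big(\frac1{p_y}-\frac c{r_y+te_y}\Big).
\]
This is strictly concave in $t$, and it is nonnegative at $t=0$ and $t=1$. So $f''>0$ on $(0,1)$ and $f(1/2)<f(0)=f(1)$, a contradiction.

For (a), both $I(Q)$ and $\chi^2(Q)$ are linear on $\M(1)$. Hence $\chi^2_*$ is convex on $[0,H]$. It vanishes only at $0$, so it has a subgradient $2c>0$ at $I$. The limit law $Q$ then minimizes $\int\psi_c\,dQ$ among laws with mean $p$. This minimum is the convex envelope of $\psi_c$ at the interior point $p$. So there is an affine $\lambda\le\psi_c$ with $\int(\psi_c-\lambda)\,dQ=0$, and the claim applies.

For (b), take $\lambda=0$. Permuting the labels within the support of a minimizer gives another minimizer. By the claim, every minimizer is therefore a $k$-list for some $k$. The value on $k$-lists is $\frac12(a_k-1)-c\log a_k$, which is below the value on $(k+1)$-lists exactly when $c>c_k$. So the minimizers are the $k$-lists if $c_k<c<c_{k-1}$, and the $k$-lists together with the $(k+1)$-lists if $c=c_k$. (At $c=c_k$, this is the inequality of \cite{ht}.) The uniform law $Q^{(k)}$ on the $k$-lists has mean $p$. Theorem \ref{t2}(b) and Lemma \ref{l2}(b) now give (b).

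For (c), write $c=c_k$ and $\epsilon=\beta_m-1$, which lies in $[0,1]$ for large $m$. By Theorem \ref{t1}(a), we may average $Q_m$ over permutations of the labels and assume that it is exchangeable. For any exchangeable $Q$, let $V=Kr_1$ with $r\sim Q$. Then $0\le V\le K$, $EV=1$, and
\[
L(Q,\beta_m)=\beta_m\log K-\log EV^{1+\epsilon}.
\]
The normalized weight has the law of $V^{1+\epsilon}/EV^{1+\epsilon}$, which is at most $K^2$.

Let $\tilde V$ have the size-biased law, defined by $Ef(\tilde V)=E[Vf(V)]$, and let $z=E\tilde V-1=\chi^2(Q)$. Taylor's formula gives
\begin{align*}
\log EV^{1+\epsilon}&=\epsilon I(Q)+\tfrac12\epsilon^2\operatorname{Var}(\log\tilde V)+O(\epsilon^3),\\
\sigma^2&=z+2\epsilon\operatorname{Cov}(\tilde V,\log\tilde V)+O(\epsilon^2),\\
\mu_3&=\operatorname{Var}(\tilde V)+z(z-1)+O(\epsilon).
\end{align*}
The errors are uniform in $Q$, since $v|\log v|^i$ is bounded on $[0,K]$ for $i\le3$. Therefore
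\begin{multline*}
m^2\big[(L+\Gamma_m)(Q,\beta_m)-\beta_m\log K\big]\\
=m\int\psi_c\,dQ+\Xi(Q)+O(1/m),
\end{multline*}
where
\begin{multline*}
\Xi(Q)=-\tau I(Q)-\tfrac12c^2\operatorname{Var}(\log\tilde V)-\tfrac13\operatorname{Var}(\tilde V)\\
+c\operatorname{Cov}(\tilde V,\log\tilde V)+\tfrac5{12}z^2+\tfrac13z
\end{multline*}
is bounded and weakly continuous.

The exchangeable minimizers of $\int\psi_c\,dQ$ are the laws $P_t=tQ^{(k)}+(1-t)Q^{(k+1)}$ with $0\le t\le1$. Applying Lemma \ref{l1} to $Q_m$ and \eqref{up2} to $P_t$, we obtain
\[
m\int(\psi_c-\min\psi_c)\,dQ_m+\Xi(Q_m)\le\Xi(P_t)+O(1/m).
\]
Thus every limit point of $(Q_m)$ is one of the $P_t$ and minimizes $\Xi$ among them.

Under $P_t$, $\tilde V$ equals $a_k$ with probability $t$ and $a_{k+1}$ otherwise. Also $\log(a_k/a_{k+1})=\eta/(2c)$ and $z=a_{k+1}-1+t\eta$. The variance and covariance terms in $\Xi$ add up to $\eta^2t(1-t)/24$, so
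\[
\frac d{dt}\Xi(P_t)=\frac\eta{24}\Big(18\eta t-\frac{12\tau}c-12+20a_{k+1}+\eta\Big).
\]
Hence $\Xi(P_t)$ is a strictly convex quadratic whose vertex is \eqref{ramp}. Lemma \ref{l2}(b) completes the proof.
\end{proof}

\begin{remark}
Theorems \ref{t3} and \ref{t4} were obtained by different arguments, and they agree where they overlap. For uniform $p$, expanding the exact threshold gives
\[
\beta_m^*=1+\frac{c_{K-1}}m+\frac{c_{K-1}}{12m^2}\Big(8+\frac1{K-1}\Big)+O(m^{-3}).
\]
The coefficient of $m^{-2}$ is the value of $\tau$ at which \eqref{ramp} vanishes for $k=K-1$.
\end{remark}

\subsection{Ten Balanced Classes}

Consider ten equally likely classes, a close model of the MNIST labels. Table \ref{tab} lists the constants $c_k$. For $m=128$, the largest sample size in the low-dimensional experiments of \cite{chen}, Theorem \ref{t3} gives $\beta_m^*\approx1.0041$. The asymptotic formula places the last transition near $\beta=1.03$. A coarse grid of multipliers misses this window, which is consistent with the clustering observed in \cite{chen}.

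\begin{table}[ht]
\centering
\caption{For $K=10$, the list shrinks to size $k$ near $\beta=1+c_k/m$.}
\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{cccccccccc}
\toprule
$k$&9&8&7&6&5&4&3&2&1\\
\midrule
$c_k$&0.53&0.59&0.67&0.77&0.91&1.12&1.45&2.06&3.61\\
\bottomrule
\end{tabular}
\end{table}

The usual way to realize the segment is to reveal the label with some probability and erase it otherwise \cite{caveats}. At relevance $\log2$, this representation has $\chi^2$-information $9\log2/\log10\approx2.71$. A uniformly random list of five classes containing the true one has the same rate and relevance, but its $\chi^2$-information is $1$. No function of the two mutual informations can separate these representations, whereas the sampled loss selects lists of size five as $m\to\infty$.

\section{Conclusion}

We studied the loss of the neural mapping approach with finitely many latent samples. Its optimal point moves continuously with the multiplier, so it traces the straight segments of the IB curve without any change to the objective. In the limit it selects representations of least $\chi^2$-information. With deterministic labels these are candidate lists, and we found the exact onset of learning and, for balanced classes, the full staircase. The results concern minimizers of the expected loss. How long stochastic gradient descent needs to resolve its terms of order $1/m$ and $1/m^2$ remains open.

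\begin{thebibliography}{99}

\bibitem{tishby} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. 37th Allerton Conf.}, 1999, pp. 368--377.

\bibitem{chen} L.~Chen, S.~Wu, S.~Xu, W.~Zhang, and H.~Wu, ``Neural estimation of the information bottleneck based on a mapping approach,'' arXiv:2507.19832, 2025.

\bibitem{rose} K.~Rose, ``A mapping approach to rate-distortion computation and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, pp. 1939--1952, 1994.

\bibitem{lei} E.~Lei, H.~Hassani, and S.~Saeedi Bidokhti, ``Neural estimation of the rate-distortion function with applications to operational source coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, 2022.

\bibitem{caveats} A.~Kolchinsky, B.~D. Tracey, and S.~Van Kuyk, ``Caveats for information bottleneck in deterministic scenarios,'' in \emph{Proc. ICLR}, 2019, arXiv:1808.07593.

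\bibitem{benger} E.~Benger, S.~Asoodeh, and J.~Chen, ``The cardinality bound on the information bottleneck representations is tight,'' in \emph{Proc. IEEE ISIT}, 2023, arXiv:2305.07000.

\bibitem{convexib} B.~Rodr\'iguez G\'alvez, R.~Thobaben, and M.~Skoglund, ``The convex information bottleneck Lagrangian,'' \emph{Entropy}, vol.~22, no.~1, 2020, arXiv:1911.11000.

\bibitem{burda} Y.~Burda, R.~Grosse, and R.~Salakhutdinov, ``Importance weighted autoencoders,'' in \emph{Proc. ICLR}, 2016.

\bibitem{pacm} W.~R. Morningstar, A.~A. Alemi, and J.~V. Dillon, ``PAC$^m$-Bayes: Narrowing the empirical risk gap in the misspecified Bayesian regime,'' in \emph{Proc. AISTATS}, 2022, arXiv:2010.09629.

\bibitem{nowozin} S.~Nowozin, ``Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference,'' in \emph{Proc. ICLR}, 2018.

\bibitem{domke} J.~Domke and D.~Sheldon, ``Importance weighting and variational inference,'' in \emph{Proc. NeurIPS}, 2018.

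\bibitem{merhav} N.~Merhav and I.~Sason, ``An integral representation of the logarithmic function with applications in information theory,'' \emph{Entropy}, vol.~22, no.~1, 2020.

\bibitem{anzellotti} G.~Anzellotti and S.~Baldo, ``Asymptotic development by $\Gamma$-convergence,'' \emph{Appl. Math. Optim.}, vol.~27, pp. 105--123, 1993.

\bibitem{ht} P.~Harremo\"es and F.~Tops{\o}e, ``Inequalities between entropy and index of coincidence derived from information diagrams,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~7, pp. 2944--2960, 2001.

\bibitem{wu} T.~Wu, I.~Fischer, I.~L. Chuang, and M.~Tegmark, ``Learnability for the information bottleneck,'' \emph{Entropy}, vol.~21, no.~10, 2019, arXiv:1907.07331.

\end{thebibliography}

\end{document}
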